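\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dx}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\LSI}{LSI}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Id}{Id}

\title{A short proof of Poincar\'e and log-Sobolev inequalities\\
for mixtures of two measures at finite $\chi^2$-distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Schlichting's bounds on the Poincar\'e and log-Sobolev constants of a mixture of two probability measures on $\R^n$. Both components are assumed to satisfy the inequality in question, and at least one of their two $\chi^2$-distances is assumed to be finite. The entropy is estimated through a function of the mixture parameter whose second derivative is a square times a positive factor, so the sharp log-Sobolev inequality on two points is not needed. The constants then follow by comparing the coefficients of two linear forms, with no optimization. For the log-Sobolev inequality, the argument gives a slightly stronger bound and corrects the case conditions in the original statement. A mixture of two Gaussians shows that a correction is necessary.
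\end{abstract}

\noindent\textbf{Keywords:} mixture; Poincar\'e inequality; log-Sobolev inequality; $\chi^2$-distance; binary entropy.

\section{Introduction}

Two distinct probability measures $\mu_0$, $\mu_1$ on $\R^n$ and weights $p\in(0,1)$, $q:=1-p$ determine the mixture
\[
 \mu_p := p\,\mu_0+q\,\mu_1 \:.
\]
How far the components are apart is measured by the two $\chi^2$-distances
\[
 \chi_0:=\int\Bigl(\frac{\dx\mu_1}{\dx\mu_0}-1\Bigr)^2\dx\mu_0
 \qquad\text{and}\qquad
 \chi_1:=\int\Bigl(\frac{\dx\mu_0}{\dx\mu_1}-1\Bigr)^2\dx\mu_1 \:,
\]
each of which is set to $+\infty$ if the density in it does not exist. The standing assumption is
\begin{equation}\label{e:ass}
 \min\{\chi_0,\chi_1\}<\infty \:.
\end{equation}
Equivalently, the reciprocals $\kappa_i:=1/\chi_i\in[0,\infty)$ do not both vanish. In the excluded case $\mu_0=\mu_1$ the mixture equals its components, and there is nothing to prove.

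\begin{Definition}[$\PI(\varrho)$ and $\LSI(\alpha)$]
For a probability measure $\mu$ on $\R^n$ write $\Mean_\mu[f]:=\int f\dx\mu$. The \emph{Poincar\'e inequality} with constant $\varrho>0$ and the \emph{log-Sobolev inequality} with constant $\alpha>0$ require, respectively, that every smooth $f\in L^2(\mu)$ obeys
\begin{align}
 \var_\mu[f]&:=\Mean_\mu[f^2]-\Mean_\mu[f]^2\le\frac1\varrho\int|\nabla f|^2\dx\mu \:, \tag*{$\PI(\varrho)$}\\
 \Ent_\mu[f^2]&:=\Mean_\mu[f^2\log f^2]-\Mean_\mu[f^2]\log\Mean_\mu[f^2]\le\frac2\alpha\int|\nabla f|^2\dx\mu \:. \tag*{$\LSI(\alpha)$}
\end{align}
\end{Definition}

Chafa\"i and Malrieu~\cite{CM} investigated how these inequalities pass from the components to $\mu_p$. They found that the log-Sobolev constant can degenerate as $p\to0,1$ while the Poincar\'e constant does not. Schlichting~\cite[Theorems~1 and~2]{S} obtained explicit bounds in every dimension in terms of $\chi_0$ and $\chi_1$, and these bounds are the subject of this note. Later, Chen, Chewi and Niles-Weed~\cite{CCN} treated general mixtures by means of the Donsker--Varadhan formula and the tightening of a defective log-Sobolev inequality. Their two-component bound is uniform in $p$ and hence better for extreme weights. It requires both distances to be finite, however, and does not reproduce the constants of~\cite{S}.

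The proof in~\cite{S} has two laborious parts. The first is a min-max problem in two auxiliary parameters, solved by a distinction of cases. The second is the sharp log-Sobolev inequality for a biased Bernoulli measure, quoted from Higuchi and Yoshida~\cite{HY} and Diaconis and Saloff-Coste~\cite{DSC}. Neither is needed below. In place of the min-max problem, the Dirichlet form and the bound on the variance or entropy are written as linear forms in the same three nonnegative variables. In place of the two-point inequality, one second derivative in the mixture parameter is computed. The only other ingredients are the Cauchy--Schwarz inequality and the linearization of $\LSI(\alpha)$ to $\PI(\alpha)$, which is proved in the appendix.

The reduction to the two variances and the difference of the means is retained from~\cite{CM,S}. Varying the weight is also a known device. Bobkov and Ledoux~\cite{BL} use it for modified log-Sobolev inequalities on two points, and Nishiyama and Sason~\cite{NS} use it to relate relative entropy and $\chi^2$-distance. What is specific to the present argument is the comparison with the binary entropy, which produces a perfect square.

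One point of~\cite[Theorem~2]{S} has to be amended. The conditions that separate its three cases are not the ones its proof yields, and with the printed conditions the statement is false. The theorem is proved here with the conditions that follow from that proof, and with an improved constant; see Remark~\ref{r:cases}.

Section~\ref{s:PI} treats the Poincar\'e inequality and Section~\ref{s:LSI} the log-Sobolev inequality. Section~\ref{s:ex} contains two Gaussian examples, the second of which is the counterexample to the printed conditions.

\section{Poincar\'e inequality}\label{s:PI}

For $f\in L^2(\mu_p)=L^2(\mu_0)\cap L^2(\mu_1)$, the difference of the two means is denoted by
\[
 \Delta:=\Mean_{\mu_0}[f]-\Mean_{\mu_1}[f] \:.
\]
The $\chi^2$-distances enter only through the Hammersley--Chapman--Robbins inequality~\cite{H,CR}. It is applied to mixtures in~\cite{BGMZ,S} as an upper bound on $\Delta^2$. Here it serves as a lower bound on both variances at once.

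\begin{Lemma}[Lower bound on the variances]\label{l:HCR}
Every $f\in L^2(\mu_p)$ satisfies $\var_{\mu_i}[f]\ge\kappa_i\,\Delta^2$ for $i\in\{0,1\}$.
\end{Lemma}
\begin{proof}
By symmetry let $i=1$, and let $\chi_1<\infty$, since otherwise $\kappa_1=0$. The claim is the Cauchy--Schwarz inequality for
$\Delta=\int\bigl(f-\Mean_{\mu_1}[f]\bigr)\bigl(\frac{\dx\mu_0}{\dx\mu_1}-1\bigr)\dx\mu_1$.
\end{proof}

\begin{Theorem}[$\PI$ for mixtures]\label{t:PI}
Assume~\eqref{e:ass}, and assume that $\mu_i$ satisfies $\PI(\varrho_i)$ for $i\in\{0,1\}$. Then $\mu_p$ satisfies $\PI(\varrho_p)$ with
\begin{equation}\label{e:PI}
 \frac1{\varrho_p}=\max\biggl\{\frac1{\varrho_0},\ \frac1{\varrho_1},\
 \frac{p\,\kappa_0+q\,\kappa_1+p\,q}{p\,\varrho_0\,\kappa_0+q\,\varrho_1\,\kappa_1}\biggr\} \:.
\end{equation}
\end{Theorem}
\begin{proof}
Let $f\in L^2(\mu_p)$ be smooth with $\int|\nabla f|^2\dx\mu_p<\infty$, and put $W_i:=\varrho_i^{-1}\int|\nabla f|^2\dx\mu_i$. Then $W_i\ge\var_{\mu_i}[f]$, so that $u_i:=W_i-\kappa_i\Delta^2\ge0$ by Lemma~\ref{l:HCR}. In terms of $u_0$, $u_1$ and $\Delta^2$,
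\begin{align*}
 \var_{\mu_p}[f]&=p\var_{\mu_0}[f]+q\var_{\mu_1}[f]+p\,q\,\Delta^2\\
 &\le p\,u_0+q\,u_1+(p\,\kappa_0+q\,\kappa_1+p\,q)\,\Delta^2 \:,\\
 \int|\nabla f|^2\dx\mu_p&=p\,\varrho_0\,u_0+q\,\varrho_1\,u_1+(p\,\varrho_0\,\kappa_0+q\,\varrho_1\,\kappa_1)\,\Delta^2 \:.
\end{align*}
The three variables are nonnegative, and~\eqref{e:PI} is the largest ratio of corresponding coefficients.
\end{proof}

\begin{Remark}\label{r:PI}
For finite $\chi_0$ and $\chi_1$, formula~\eqref{e:PI} is exactly the bound of~\cite[Theorem~1]{S}. Indeed, the third entry of the maximum is the weighted mean of
\begin{equation}\label{e:meanPI}
 \frac1{\varrho_0}\quad\text{and}\quad\frac{1+p\,\chi_1}{\varrho_1}
 \qquad\text{with weights proportional to}\qquad p\,\varrho_0\,\kappa_0\quad\text{and}\quad q\,\varrho_1\,\kappa_1 \:.
\end{equation}
Hence the maximum is $1/\varrho_0$ precisely if $\varrho_1/\varrho_0\ge1+p\,\chi_1$. By symmetry, it is $1/\varrho_1$ precisely if $\varrho_0/\varrho_1\ge1+q\,\chi_0$. Otherwise it is the third entry, which can be written as
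\[
 \frac{p\,\chi_1+p\,q\,\chi_0\,\chi_1+q\,\chi_0}{\varrho_0\,p\,\chi_1+\varrho_1\,q\,\chi_0} \:.
\]
\end{Remark}

The description~\eqref{e:meanPI} remains valid for $\kappa_0=0$. This gives the one-sided bound of~\cite[Corollary~1]{S}, in which the two components may be interchanged.

\begin{Corollary}
If $\chi_1<\infty$ in Theorem~\ref{t:PI}, then
$\dfrac1{\varrho_p}\le\max\Bigl\{\dfrac1{\varrho_0},\dfrac{1+p\,\chi_1}{\varrho_1}\Bigr\}$.
\end{Corollary}

\section{Log-Sobolev inequality}\label{s:LSI}

For the entropy, the factor $p\,q$ in the decomposition of the variance is replaced by the binary entropy $h(p)$, where
\[
 h(t):=-t\log t-(1-t)\log(1-t) \:,\qquad h(0)=h(1)=0 \:,\qquad h''(t)=-\frac1{t(1-t)} \:.
\]

\begin{Lemma}[Entropy of a mixture]\label{l:ent}
If $f\in L^2(\mu_p)$ and $\Ent_{\mu_0}[f^2]$, $\Ent_{\mu_1}[f^2]$ are finite, then
\[
 \Ent_{\mu_p}[f^2]\le p\Ent_{\mu_0}[f^2]+q\Ent_{\mu_1}[f^2]
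 +h(p)\,\bigl(\var_{\mu_0}[f]+\var_{\mu_1}[f]+\Delta^2\bigr) \:.
\]
\end{Lemma}
\begin{proof}
Let $a:=\Mean_{\mu_0}[f^2]^{1/2}$ and $b:=\Mean_{\mu_1}[f^2]^{1/2}$, the case $a=b=0$ being trivial. Consider the continuous function
\[
 F(t):=\Ent_{t\mu_0+(1-t)\mu_1}[f^2]-(a-b)^2\,h(t) \:,\qquad t\in[0,1] \:.
\]
Up to an affine function of $t$, its first term is $-m\log m$ with $m:=t\,a^2+(1-t)\,b^2$. Since $m-t(1-t)(a+b)^2=(ta-(1-t)b)^2$, it follows for $t\in(0,1)$ that
\[
 F''(t)=-\frac{(a^2-b^2)^2}{m}+\frac{(a-b)^2}{t(1-t)}
 =\frac{(a-b)^2\,\bigl(ta-(1-t)b\bigr)^2}{t(1-t)\,m}\ge0 \:.
\]
Therefore $F(p)\le p\,F(1)+q\,F(0)=p\Ent_{\mu_0}[f^2]+q\Ent_{\mu_1}[f^2]$. Finally, by the Cauchy--Schwarz inequality,
\[
 (a-b)^2\le a^2+b^2-2\Mean_{\mu_0}[f]\Mean_{\mu_1}[f]=\var_{\mu_0}[f]+\var_{\mu_1}[f]+\Delta^2 \:. \qedhere
\]
\end{proof}

The bound of~\cite{S} is expressed through the slope of the logarithm between $p$ and $q$,
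\[
 \lambda_p:=\frac{\log p-\log q}{p-q}\quad\text{for }p\ne\tfrac12 \:,\qquad \lambda_{1/2}:=2 \:.
\]
By concavity of the logarithm, this slope decreases if either of the two points is moved to $1$. Thus
\begin{equation}\label{e:hlambda}
 \frac{h(p)}{p\,q}=\frac{\log p-\log1}{p-1}+\frac{\log q-\log1}{q-1}<2\,\lambda_p \:.
\end{equation}

\begin{Theorem}[$\LSI$ for mixtures]\label{t:LSI}
Assume~\eqref{e:ass}, and assume that $\mu_i$ satisfies $\LSI(\alpha_i)$ for $i\in\{0,1\}$. Let $\lambda\ge h(p)/(2pq)$, which by~\eqref{e:hlambda} includes $\lambda=\lambda_p$. Then $\mu_p$ satisfies $\LSI(\alpha_p)$ with
\begin{equation}\label{e:LSI}
 \frac1{\alpha_p}=\max\biggl\{\frac{1+q\,\lambda}{\alpha_0},\ \frac{1+p\,\lambda}{\alpha_1},\
 \frac{p\,(1+q\,\lambda)\,\kappa_0+q\,(1+p\,\lambda)\,\kappa_1+p\,q\,\lambda}{p\,\alpha_0\,\kappa_0+q\,\alpha_1\,\kappa_1}\biggr\} \:.
\end{equation}
\end{Theorem}
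\begin{proof}
Let $f$ be as in the proof of Theorem~\ref{t:PI}, and put $W_i:=\alpha_i^{-1}\int|\nabla f|^2\dx\mu_i$. Then $\Ent_{\mu_i}[f^2]\le2W_i$ by assumption and $\var_{\mu_i}[f]\le W_i$ by linearization (Lemma~\ref{l:lin}). So again $u_i:=W_i-\kappa_i\Delta^2\ge0$ by Lemma~\ref{l:HCR}. Lemma~\ref{l:ent} and $h(p)\le2pq\lambda$ give
\begin{align*}
 \tfrac12\Ent_{\mu_p}[f^2]&\le p\,W_0+q\,W_1+p\,q\,\lambda\,(W_0+W_1+\Delta^2)\\
 &=p(1+q\lambda)\,u_0+q(1+p\lambda)\,u_1+\bigl(p(1+q\lambda)\kappa_0+q(1+p\lambda)\kappa_1+pq\lambda\bigr)\,\Delta^2 \:,
\intertext{whereas}
 \int|\nabla f|^2\dx\mu_p&=p\,\alpha_0\,u_0+q\,\alpha_1\,u_1+(p\,\alpha_0\,\kappa_0+q\,\alpha_1\,\kappa_1)\,\Delta^2 \:.
\end{align*}
The largest ratio of corresponding coefficients is~\eqref{e:LSI}.
\end{proof}

\begin{Remark}\label{r:cases}
Let $\chi_0$ and $\chi_1$ be finite and $\lambda=\lambda_p$. The entries of~\eqref{e:LSI} are then the three values in~\cite[Theorem~2]{S}, the last one being
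\begin{equation}\label{e:third}
 \frac{p\,(1+q\,\lambda_p)\,\chi_1+p\,q\,\lambda_p\,\chi_0\,\chi_1+q\,(1+p\,\lambda_p)\,\chi_0}{\alpha_0\,p\,\chi_1+\alpha_1\,q\,\chi_0} \:.
\end{equation}
This third entry is the weighted mean of
\begin{equation}\label{e:meanLSI}
 \frac{1+q\,\lambda_p}{\alpha_0}\quad\text{and}\quad\frac{1+p\,\lambda_p(1+\chi_1)}{\alpha_1}
 \quad\text{with weights proportional to}\quad p\,\alpha_0\,\kappa_0\quad\text{and}\quad q\,\alpha_1\,\kappa_1 \:.
\end{equation}
As in Remark~\ref{r:PI}, the maximum equals the first or the second entry precisely if, respectively,
\begin{equation}\label{e:right}
 \frac{\alpha_1}{\alpha_0}\ge\frac{1+p\,\lambda_p(1+\chi_1)}{1+q\,\lambda_p}
 \qquad\text{or}\qquad
 \frac{\alpha_0}{\alpha_1}\ge\frac{1+q\,\lambda_p(1+\chi_0)}{1+p\,\lambda_p} \:.
\end{equation}
The proof in~\cite{S} leads to the same conditions. It replaces $\varrho_0$, $\varrho_1$, $\chi_0$, $\chi_1$ in the Poincar\'e bound by
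\[
 \frac{\alpha_0}{1+q\lambda_p}\:,\qquad\frac{\alpha_1}{1+p\lambda_p}\:,\qquad
 \frac{\lambda_p\,\chi_0}{1+q\lambda_p}\:,\qquad\frac{\lambda_p\,\chi_1}{1+p\lambda_p} \:,
\]
which turns the conditions of Remark~\ref{r:PI} into~\eqref{e:right}. The statement in~\cite{S} shows instead the more restrictive conditions
\begin{equation}\label{e:printed}
 \frac{\alpha_1}{\alpha_0}\ge1+p\,\lambda_p\bigl(1+\chi_1(1+q\,\lambda_p)\bigr)
 \qquad\text{or}\qquad
 \frac{\alpha_0}{\alpha_1}\ge1+q\,\lambda_p\bigl(1+\chi_0(1+p\,\lambda_p)\bigr) \:.
\end{equation}
Theorem~\ref{t:LSI} therefore gives the printed assertion in its first two cases, and in its third case whenever both conditions~\eqref{e:right} fail. For the remaining parameters, the printed statement selects~\eqref{e:third} although the maximum is attained at another entry. Section~\ref{s:counter} shows that this selection is false in general.
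\end{Remark}

\begin{Remark}
All entries of~\eqref{e:LSI} increase with $\lambda$, so the choice $\lambda=h(p)/(2pq)$ is strictly better than $\lambda=\lambda_p$. The sharp two-point inequality gives Lemma~\ref{l:ent} with $p\,q\,\lambda_p$ in place of $h(p)$, see~\cite[Lemma~3]{S}. It can be dispensed with because the bound stated in~\cite{S} does not exploit the factor $2$ in $\LSI(\alpha)$. Using both that factor and the sharp inequality would permit $\lambda=\lambda_p/2$. The further gain in $\lambda$ would be the factor $h(p)/(pq\lambda_p)$, which is $2\log2$ at $p=\frac12$ and tends to $1$ as $p\to0,1$.
\end{Remark}

The description~\eqref{e:meanLSI} of the third entry remains valid for $\kappa_0=0$. This yields~\cite[Corollary~2]{S}, again up to interchanging the components.

\begin{Corollary}
If $\chi_1<\infty$ and $\lambda=\lambda_p$ in Theorem~\ref{t:LSI}, then
\[
 \frac1{\alpha_p}\le\max\Bigl\{\frac{1+q\,\lambda_p}{\alpha_0},\frac{1+p\,\lambda_p(1+\chi_1)}{\alpha_1}\Bigr\} \:.
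\]
\end{Corollary}

\section{Examples}\label{s:ex}

The proofs above do not depend on this section. Both examples use the theorem of Gross~\cite{G} that the Gaussian measure $\cN(y,\sigma\Id)$, with mean $y\in\R^n$ and variance $\sigma>0$ in each coordinate, satisfies $\LSI(1/\sigma)$ and hence $\PI(1/\sigma)$.

\subsection{Mixture of a Gaussian measure and its translate}

For $\mu_0=\cN(0,\sigma\Id)$ and $\mu_1=\cN(y,\sigma\Id)$ with $y\ne0$, completing the square gives $\chi_0=\chi_1=e^{|y|^2/\sigma}-1$. Theorem~\ref{t:PI} and Theorem~\ref{t:LSI} with $\lambda=h(p)/(2pq)$ provide the dimension-free constants
\[
 \frac1{\varrho_p}=\sigma\Bigl(1+p\,q\,\bigl(e^{|y|^2/\sigma}-1\bigr)\Bigr)
 \qquad\text{and}\qquad
 \frac1{\alpha_p}=\sigma\Bigl(1+\frac{h(p)}2\max\Bigl\{\frac1p,\ \frac1q,\ 1+e^{|y|^2/\sigma}\Bigr\}\Bigr) \:.
\]

\subsection{Mixture of a wide and a narrow Gaussian measure}\label{s:counter}

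This example shows that~\eqref{e:right} cannot be replaced by~\eqref{e:printed}. On $\R$, let $\mu_0=\cN(0,\sigma)$ and $\mu_1=\cN(0,1)$ with $\sigma\in(1,2)$. Then $\alpha_0=1/\sigma$ and $\alpha_1=1$, and Gaussian integration gives
\[
 \chi_0=\frac{\sigma}{\sqrt{2\sigma-1}}-1\qquad\text{and}\qquad\chi_1=\frac1{\sqrt{\sigma(2-\sigma)}}-1 \:.
\]
Suppose that $\mu_p$ satisfies $\LSI(\alpha)$. For $f(x)=e^{sx/2}$ and $Z(s):=\Mean_{\mu_p}[f^2]=p\,e^{\sigma s^2/2}+q\,e^{s^2/2}$, the inequality reads
\[
 \frac{s\,Z'(s)}{Z(s)}-\log Z(s)\le\frac{s^2}{2\alpha} \:.
\]
As $s\to\infty$, the left-hand side is $(1+o(1))\,\sigma s^2/2$. Consequently, for every $p\in(0,1)$,
\begin{equation}\label{e:lower}
 \frac1\alpha\ge\sigma \:.
\end{equation}

The distance $\chi_1$ increases continuously from $0$ to $\infty$ as $\sigma$ runs through $(1,2)$. Hence $\sigma=\sigma(p)$ can be chosen such that $p\,q\,\lambda_p^2\,\chi_1=1$. The first condition in~\eqref{e:printed} then fails, because its right-hand side exceeds $2$ while $\alpha_1/\alpha_0=\sigma<2$. The second fails because $\alpha_0/\alpha_1<1$. So the printed statement asserts $\LSI(\alpha)$ with $1/\alpha$ equal to~\eqref{e:third}.

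Now let $p\to0$. Since $\lambda_p\sim\log(1/p)$, it follows that $\chi_1\to\infty$, and thus $\sigma\to2$ and $\chi_0\to2/\sqrt3-1>0$. Moreover, $p\,\lambda_p$, $p\,\chi_1$ and $p\,\lambda_p\,\chi_1=1/(q\lambda_p)$ all tend to $0$. The numerator and the denominator of~\eqref{e:third} therefore have the same positive limit, and~\eqref{e:third} tends to $1$. This contradicts~\eqref{e:lower} for all sufficiently small $p$.

\appendix
\section{Linearization of the log-Sobolev inequality}

The following classical fact (see for instance~\cite[Proposition~5.1.3]{BGL}) is used in the proof of Theorem~\ref{t:LSI}, as it is in~\cite{S}.

\begin{Lemma}[$\LSI$ implies $\PI$]\label{l:lin}
A probability measure $\mu$ on $\R^n$ that satisfies $\LSI(\alpha)$ also satisfies $\PI(\alpha)$.
\end{Lemma}
\begin{proof}
For bounded smooth $f$, a Taylor expansion gives $\Ent_\mu[(1+\varepsilon f)^2]=2\varepsilon^2\var_\mu[f]+O(\varepsilon^3)$. The claim for $f$ follows by applying $\LSI(\alpha)$ to $1+\varepsilon f$, dividing by $2\varepsilon^2$ and letting $\varepsilon\to0$. A general smooth $f\in L^2(\mu)$ is the limit in $L^2(\mu)$, as $k\to\infty$, of the bounded functions $k\tanh(f/k)$, whose gradients have length at most $|\nabla f|$.
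\end{proof}

\begin{thebibliography}{99}

\bibitem{CM}
Chafa\"i, D.; Malrieu, F. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{2010}, \emph{46}, 72--96.

\bibitem{S}
Schlichting, A. Poincar\'e and log-Sobolev inequalities for mixtures. \emph{Entropy} \textbf{2019}, \emph{21}, 89. Statements and numbering are quoted from the preprint arXiv:1812.06464.

\bibitem{CCN}
Chen, H.-B.; Chewi, S.; Niles-Weed, J. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} \textbf{2021}, \emph{281}, 109236; arXiv:2102.11476.

\bibitem{HY}
Higuchi, Y.; Yoshida, N. Analytic conditions and phase transition for Ising models. Lecture notes (in Japanese), 1995.

\bibitem{DSC}
Diaconis, P.; Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} \textbf{1996}, \emph{6}, 695--750.

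\bibitem{BL}
Bobkov, S.G.; Ledoux, M. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{J. Funct. Anal.} \textbf{1998}, \emph{156}, 347--365.

\bibitem{NS}
Nishiyama, T.; Sason, I. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. \emph{Entropy} \textbf{2020}, \emph{22}, 563; arXiv:2004.11197.

\bibitem{H}
Hammersley, J.M. On estimating restricted parameters. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{1950}, \emph{12}, 192--240.

\bibitem{CR}
Chapman, D.G.; Robbins, H. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} \textbf{1951}, \emph{22}, 581--586.

\bibitem{BGMZ}
Bardet, J.-B.; Gozlan, N.; Malrieu, F.; Zitt, P.-A. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli} \textbf{2018}, \emph{24}, 333--353.

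\bibitem{G}
Gross, L. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} \textbf{1975}, \emph{97}, 1061--1083.

\bibitem{BGL}
Bakry, D.; Gentil, I.; Ledoux, M. \emph{Analysis and Geometry of Markov Diffusion Operators}; Springer: Cham, 2014.

\end{thebibliography}
\end{document}
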